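# On the Least Safe Uncertainty Set in Min-Max Robust Data-Driven Predictive Control Under Small Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max controller of Wang, Liu and Shang surrounds the subspace prediction with an ellipsoid. The size they prove safe under bounded input-output noise is conservative and depends on noise-free data. We study the least size that measured data can certify, given the system order, the noise bounds and a checkable signal-to-noise condition. We construct a convex set containing every future output of every consistent linear time-invariant system. For a small noise level $\epsilon$, bounded signals and one extra order of excitation, each point of this set is such an output once the noise bounds are enlarged by $O(\epsilon^2)$. If the realized noise also keeps a fixed relative margin from its bounds, the resulting size is within a factor $1+O(\epsilon)$ of the least safe size on each data set. Computing it takes two second-order cone programs for a scalar prediction, and in general a number exponential in the prediction dimension. Reaching a relative error of any higher power of $\epsilon$ is NP-hard, even for a scalar prediction.

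**Index Terms:** Data-driven control, robust control, errors-in-variables, set membership.

## I. Introduction

Data-driven predictive control (DDPC) replaces a plant model by Hankel matrices of a recorded trajectory [1], [2]. With exact data its predictions are exact. With noisy data the controller needs a set that is guaranteed to contain the future output, and its performance depends on how small that set is.

Wang, Liu and Shang [3] obtain such a set from the non-unique solutions of the Hankel equations. It is an ellipsoid of size $\Lambda$, centered at the prediction of subspace predictive control [4]. Their main result, Theorem 1 of [3], gives a size $\Lambda_o$ that is safe under bounded input-output noise. They point out that $\Lambda_o$ is conservative and involves unknown quantities, and they tune $\Lambda$ empirically.

Related prediction-error bounds appear in [5], and Hankel-structured perturbations are treated in [6]. The closest computable bounds are those of Kaviani, Markovsky and Ossareh [7], who assume a known order, a known noise level and a signal-to-noise condition. They observe that pseudoinverse perturbation bounds can diverge as the noise vanishes, and they avoid this with a truncated singular value decomposition (SVD). Recent bounds use the distance between behaviors [8] or noisy template libraries [9]. To our knowledge, none of these bounds has been shown to approach the least safe value. Set-membership methods start instead from the exact, nonconvex set of consistent models and relax it by semidefinite hierarchies, linear programs or tubes [10]–[12].

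We also assume a known order and known noise bounds, of level $\epsilon$, and a signal-to-noise condition like that of [7]. We prove three results.

1. A closed-form size, computed from measured data, is safe for all consistent plants. For a dynamic plant with small noise that raises the rank of the regressor matrix, it is $O(\epsilon^4)$ times $\Lambda_o$ at a fixed nonzero regressor (Theorem 1).
2. Our main result is that one convex relaxation loses only $O(\epsilon^2)$ in the noise bounds. When the realized noise keeps a fixed relative margin from those bounds, it gives the least safe size up to a factor $1+O(\epsilon)$ (Theorem 2). The benchmark consists of causal, time-invariant plants of the given order with sample-wise bounded noise.
3. The exponent of $\epsilon$ in this factor cannot be raised in polynomial time unless P = NP (Theorem 3).

The asymptotic estimates in items 1 and 2 need small noise, bounded signals and one more order of excitation than [3]. For a given amplitude and excitation per sample, their constants do not depend on the record length.

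Truncating the SVD follows [7], and bounding a bilinear remainder is classical [13]. The main new step is the converse inclusion in Theorem 2. It rests on a quantitative form of the shift-invariance argument of subspace identification [14].

Section II sets up the problem and Section III proves the three theorems. Section IV treats feedback policies, Section V gives two examples, and Section VI concludes.

*Notation:* Norms are Euclidean or spectral, $\mathbb B$ is the closed unit ball, and $[a]=\{1,\dots,a\}$. We write $x_{[i:j]}={\rm col}(x(i),\dots,x(j))$, $\mathcal H_s(x)$ for the block Hankel matrix of depth $s$, and $\sigma_i$ for the $i$-th largest singular value.

## II. Preliminaries

### A. Noisy Data and the Min-Max Uncertainty Set

The plant is a minimal linear time-invariant system
$$\bar x(t+1)=A\bar x(t)+B\bar u(t),\qquad \bar y(t)=C\bar x(t)+D\bar u(t),\tag{1}$$
with dimensions $n_x,n_u,n_y$. Bars mark noise-free quantities. Let $\mathcal O_k$ and $\mathcal T_k$ be its $k$-step observability and input-output Toeplitz matrices. The lag $\ell$ is the least $k$ for which $\mathcal O_k$ is injective. Static plants, with $n_x=\ell=0$, are allowed.

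Fix $L_p\ge\ell$ and $L_f\ge1$, and put $L=L_p+L_f$. A *window* is a sequence of length $L$, split into past and future and ordered as ${\rm col}(u_p,u_f,y_p,y_f)$. Let $\bar G$ be the matrix that maps an initial state and $L$ inputs to the resulting window. Its image, the *window space* of the plant, has dimension $r=n_uL+n_x$.

We have an offline record $(u^d,y^d)$ of length $N$ and a separately measured past $(u_p,y_p)$.

**Assumption 1.** The order $n_x$ is known, and $\bar u^d$ is persistently exciting of order $L+n_x$, that is, $\mathcal H_{L+n_x}(\bar u^d)$ has full row rank. Every measured sample ${\rm col}(u(t),y(t))$ is the noise-free sample plus a vector in a known compact convex set $\mathbb D$. We put $\epsilon=\max_{\xi\in\mathbb D}\|\xi\|>0$.

The noise model of [3] is the product of balls $\mathbb D=\bar\xi_u\mathbb B\times\bar\xi_y\mathbb B$.

Let $T=N-L+1$. The offline windows $z_j={\rm col}(\phi_j,y_j)$, $j\in[T]$, are the columns of $H={\rm col}(\Phi,Y_f)$, where $Y_f$ holds the future outputs. The online regressor is $\phi=\phi(u_f)={\rm col}(u_p,u_f,y_p)$. Put
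$$\Phi^\perp=I-\Phi^\dagger\Phi,\quad M=Y_f\Phi^\dagger,\quad E=[-M\ \ I],\quad S=Y_f\Phi^\perp Y_f^\top .$$
The uncertainty set of [3] is
$$\{M\phi+Y_f\Phi^\perp w:\|\Phi^\perp w\|^2\le\Lambda\}=M\phi+\sqrt\Lambda\,S^{1/2}\mathbb B .\tag{2}$$
As in [3], statements about sizes assume that $Y_f\Phi^\perp$ has full row rank, that is, $S\succ0$. The least $\Lambda$ for which (2) contains a set $\mathcal X$ is then
$$\Lambda[\mathcal X]=\sup_{y\in\mathcal X}\|S^{-1/2}(y-M\phi)\|^2 .$$

Let $\mathcal Y_o$ be the set of measured future outputs that the true plant can produce with regressor $\phi$ and admissible noise. For a product of balls, [3, Theorem 1] states that
$$\Lambda[\mathcal Y_o]\le\Lambda_o=\|S^{-1/2}\|^2(\Lambda_1\|\phi\|+\Lambda_2)^2,\tag{3}$$
where
$$\Lambda_1=\sqrt T\Big(\tfrac{1+\sqrt5}{2}\beta^2\epsilon_1\|Y_f\|+\delta\epsilon_2\Big),\qquad \Lambda_2=\delta\big(\|Y_f\|+\epsilon_2\sqrt T\big)\epsilon_1+\epsilon_2 .$$
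Here $\delta=1/\sigma_r(\bar\Phi)$, $\beta=\max\{\delta,\|\Phi^\dagger\|\}$, $\epsilon_1=\bar\xi_u\sqrt{n_uL}+\bar\xi_y\sqrt{n_yL_p}$ and $\epsilon_2=\bar\xi_y\sqrt{n_yL_f}$.

### B. The Least Safe Size

**Definition 1 (Data-consistent outputs).** An *explanation* of $y_f$ consists of a minimal plant of order $n_x$ and lag at most $L_p$, together with one noise vector per sample. After the noise is subtracted, the offline record and the window ${\rm col}(\phi,y_f)$ must be trajectories of that plant, and the offline input must be persistently exciting of order $L+n_x$.

For $s\ge0$, let $\mathcal Y^s(u_f)$ be the set of $y_f$ that have an explanation with all noise vectors in $\mathbb D+s\mathbb B$. Put $\mathcal Y=\mathcal Y^0$ and $\Lambda_\star=\Lambda[\mathcal Y]$.

Clearly $\mathcal Y_o\subseteq\mathcal Y$. Any explanation with noise in $\mathbb D$ could be the truth. Hence every rule that uses only the data, $n_x$ and $\mathbb D$, and is always safe under Assumption 1, returns at least $\Lambda_\star$. We call $\Lambda_\star$ the *least safe size*.

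The next assumption is used for tightness and never for safety.

**Assumption 2.** The matrix $\mathcal H_{L+n_x+1}(\bar u^d)$ has full row rank, with least singular value at least $\alpha\sqrt T>0$. The noise-free offline samples and $\phi(u_f)$ have norm at most $b$.

The constants in $O(\cdot)$, the generic constant $c>0$, and the meaning of "small" depend only on the plant (1), $L_p$, $L_f$, $\alpha$ and $b$. They do not depend on $N$, on $\mathbb D$ or on the noise realization.

The following lemma is a quantitative fundamental lemma in the spirit of [15].

**Lemma 1.** Let Assumption 2 hold. Let $\bar Z$ have columns ${\rm col}(\bar x(t),\bar u^d_{[t:t+L]})$, $t\in[T-1]$, and let $\bar Z_0$ have columns ${\rm col}(\bar x(t),\bar u^d_{[t:t+L-1]})$, $t\in[T]$. Both have full row rank and least singular value at least $c\sqrt T$. Moreover, $\sigma_r(\bar\Phi)\ge c\sqrt T$, and $\bar x(t)=O(1)$ for $t\in[T]$.

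*Proof.* Let $\pi(\lambda)=\sum_i\pi_i\lambda^i$ be the characteristic polynomial of $A$, and let
$$f(t)=a^\top\bar x(t)+\sum_{j=0}^La_j^\top\bar u^d(t+j),\qquad t\in[T-1].$$
By the Cayley–Hamilton theorem, $\sum_i\pi_if(t+i)=q^\top\bar u^d_{[t:t+L+n_x]}$, where $q$ lists the coefficients of the polynomial
$$\pi(\lambda)\Big(a^\top(\lambda I-A)^{-1}B+\sum_ja_j^\top\lambda^j\Big).$$
If $q=0$, the strictly proper and polynomial parts in the bracket both vanish. Then all $a_j=0$, and $a=0$ by controllability. So the linear map $(a,a_0,\dots,a_L)\mapsto q$ is injective, and
$$\Big(\sum_i|\pi_i|\Big)\|f_{[1:T-1]}\|\ge\alpha\sqrt T\|q\|\ge c\sqrt T\,\|(a,a_0,\dots,a_L)\|.$$
This proves the claim for $\bar Z$. Deleting rows and adding a column gives it for $\bar Z_0$. Finally, $\bar H=\bar G\bar Z_0$, and the regressor rows of $\bar G$ form an injective matrix because $L_p\ge\ell$. This gives the last two claims. ∎

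## III. Sizing the Uncertainty Set From Data

### A. An Exact Representation and a Closed-Form Size

Let $\Phi_r$ be a rank-$r$ truncated SVD of $\Phi$, with right singular vectors $V\in\mathbb R^{T\times r}$. Define
$$g(\phi)=\Phi_r^\dagger\phi,\quad M_r=Y_f\Phi_r^\dagger,\quad E_r=[-M_r\ \ I],\quad \hat{\mathcal B}={\rm im}(HV),$$
$$\rho=\sqrt L\,\epsilon,\qquad\theta=\frac{\rho\sqrt T}{\sigma_r(\Phi)},\qquad\omega(\phi)=\frac{\rho\,(1+\sqrt T\|g(\phi)\|)}{1-\theta}.\tag{4}$$
All of these are computable, and our signal-to-noise condition is $\theta<1$. Since $\Phi^\dagger\Phi V=\Phi_r^\dagger\Phi V=V$, the space $\hat{\mathcal B}$ has dimension $r$, and both $E$ and $E_r$ vanish on it.

Call a window *admissible* if its samples lie in $\mathbb D$. Call $\Xi=[\xi_1\cdots\xi_T]$ *admissible* if its columns are the consecutive windows of one sequence of length $N$ in $\mathbb D$. Then $\|\xi_j\|\le\rho$ and $\|\Xi\|\le\rho\sqrt T$.

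Under Assumption 2 and for small $\epsilon$, Lemma 1 and Weyl's inequality give $\sigma_r(\Phi)\ge c\sqrt T$. As $\|Y_f\|=O(\sqrt T)$, it follows that
$$\theta=O(\epsilon),\qquad\|E_r\|=O(1),\qquad\omega(\phi')=O(\epsilon)\ \text{ whenever }\phi'=O(1).\tag{5}$$

**Lemma 2.** Let $\theta<1$ and let $\Xi$ be admissible. Put $\Delta=\Xi\,[\Phi_r^\dagger\ \ 0]$ and $\mathcal S_\Xi=(I-\Delta)\hat{\mathcal B}$.

(a) $\|\Delta\|\le\theta$ and $\dim\mathcal S_\Xi=r$. If a plant of order $n_x$ generates $H-\Xi$, its window space is $\mathcal S_\Xi$.

(b) For every $z={\rm col}(\phi,y)$ and every admissible window $\xi$,
$$(I-\Delta)^{-1}(z-\xi)=z-\xi+\Xi g(\phi)-d_*,\tag{6}$$
where $\|d_*\|\le\theta\omega(\phi)$. Also $\|\xi-\Xi g(\phi)\|\le(1-\theta)\omega(\phi)$.

*Proof.* (a) The bound on $\Delta$ follows from (4), so $I-\Delta$ is invertible. Since $\Delta HV=\Xi V$, we have $\mathcal S_\Xi={\rm im}((H-\Xi)V)$. The window space of a generating plant contains this $r$-dimensional space and has dimension at most $r$.

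(b) Put $f=\xi-\Xi g(\phi)$. Then $\|f\|\le(1-\theta)\omega(\phi)$ and $z-\xi=(I-\Delta)z-f$. Hence (6) holds with $d_*=(I-\Delta)^{-1}\Delta f$, whose norm is at most $\theta\|f\|/(1-\theta)$. ∎

**Theorem 1.** Let Assumption 1 hold, with $\theta<1$ and $S\succ0$. Then
$$\Lambda_\star\le\Lambda_a:=\|S^{-1/2}E\|^2\,\omega(\phi)^2 .\tag{7}$$
Suppose also that Assumption 2 holds, $\mathbb D$ is a product of balls, $n_x\ge1$, $\phi\ne0$ and ${\rm rank}\,\Phi>r$. Then, for small $\epsilon$,
$$\Lambda_a/\Lambda_o=O(\epsilon^4/\|\phi\|^2).$$

*Proof.* Let $y\in\mathcal Y$ be explained by noise $(\Xi,\xi)$, and put $z={\rm col}(\phi,y)$. By Lemma 2(a), the left side of (6) lies in $\hat{\mathcal B}$. Applying $E$ gives
$$y-M\phi=Ee,\qquad e=\xi-\Xi g(\phi)+d_*,\qquad\|e\|\le\omega(\phi).\tag{8}$$
This proves (7).

For the comparison, put $\chi=\rho\sqrt T\|\Phi^\dagger\|$. Since ${\rm rank}\,\Phi>r={\rm rank}\,\bar\Phi$, Weyl's inequality gives $\chi\ge1$. Fix $\bar M$ such that $\bar y_f=\bar M\bar\phi$ on the true window space. With the true noise $\Xi$,
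$$M=\bar M\Phi\Phi^\dagger+[-\bar M\ \ I]\,\Xi\Phi^\dagger .$$
Thus $\|E\|=O(\chi)$, and (5) gives $\sqrt{\Lambda_a}=\|S^{-1/2}\|\,O(\chi\epsilon)$.

The future-output rows of $\bar G$ are not all zero. Otherwise $\mathcal O_{L_p}B=0$, so $B=0$, contradicting minimality. Lemma 1 therefore gives $\|Y_f\|\ge c\sqrt T$ for small $\epsilon$. Also $\epsilon_1\ge\epsilon$, since $L_p\ge1$. Hence
$$\sqrt{\Lambda_o}\ge\|S^{-1/2}\|\sqrt T\,\|\Phi^\dagger\|^2\epsilon\|Y_f\|\|\phi\|\ge c\,\|S^{-1/2}\|\chi^2\|\phi\|/\epsilon .$$
Divide the two estimates and use $\chi\ge1$. ∎

**Remark 1.** The condition ${\rm rank}\,\Phi>r$ is typical when $n_yL_p>n_x$. In the example of [3], these two numbers are $20$ and $4$.

### B. A Convex Set With Near-Optimality Guarantees

Theorem 1 uses only the norm of $\Xi$. We now keep the noise samples as variables and require them to account for the record.

Put $\phi_0=\phi(0)$ and $z_0={\rm col}(\phi_0,y_0)$, where $y_0$ is an auxiliary variable. Let $\mathcal F$ be the set of triples $(\Xi,\xi_0,y_0)$, with $\Xi$ and the online noise window $\xi_0$ admissible, such that
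$${\rm dist}\big(z_j-\xi_j+\Xi g(\phi_j),\ \hat{\mathcal B}\big)\le\theta\omega(\phi_j),\qquad j=0,1,\dots,T.\tag{9}$$
The set $\mathcal F$ is convex and does not depend on $u_f$. It is also compact, since applying $E_r$ in (9) bounds $y_0$. With $\phi=\phi(u_f)$, define
$$\mathcal C(u_f)=\big\{M_r\phi+E_r(\xi_0-\Xi g(\phi)+d):\ (\Xi,\xi_0,y_0)\in\mathcal F,\ \|d\|\le\theta\omega(\phi)\big\},\tag{10}$$
and put $\Lambda_s=\Lambda[\mathcal C]$. We call $(\Xi,\xi_0,y_0,d)$ a *certificate* of the corresponding point of $\mathcal C$.

We say that the noise has *margin* $\gamma>0$ if $\xi(t)+\gamma\epsilon\mathbb B\subseteq\mathbb D$ for each realized noise sample $\xi(t)$ in the offline record and in $(u_p,y_p)$.

**Theorem 2.** Let Assumption 1 hold.

(i) If $\theta<1$, then $\mathcal Y(u_f)\subseteq\mathcal C(u_f)$ for every $u_f$.

(ii) Let Assumption 2 hold as well. There are $\epsilon_0,\kappa>0$, depending only on the plant, $L_p$, $L_f$, $\alpha$ and $b$, such that $\epsilon\le\epsilon_0$ implies $\theta<1$ and
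$$\mathcal Y(u_f)\subseteq\mathcal C(u_f)\subseteq\mathcal Y^{\kappa\epsilon^2}(u_f).\tag{11}$$

(iii) In the setting of (ii), suppose that the noise has margin $\gamma$ and that $\tau=\kappa\epsilon/\gamma<1$. Then $(1-\tau)\mathcal C+\tau y^\circ\subseteq\mathcal Y$ for some $y^\circ\in\mathcal Y_o$. If $S\succ0$, then
$$\Lambda_\star\le\Lambda_s\le\Big(\frac{1+\tau}{1-\tau}\Big)^2\Lambda_\star .\tag{12}$$

The constraints (9) only place the denoised windows near some subspace. They impose neither causality nor time invariance, and their small errors could accumulate along the record. The next lemma resolves both difficulties.

**Lemma 3.** Let Assumption 2 hold, and let $0\le\zeta\le\nu$ with $\nu$ small. Suppose that a sequence $(u',y')$ of length $N$ is within $\nu$ of $(\bar u^d,\bar y^d)$ at every sample, and that all its windows $z'_t$ are within $\zeta$ of an $r$-dimensional subspace $\mathcal S$.

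Then there is a minimal plant $(A',B',C',D')=(A,B,C,D)+O(\nu)$, with lag at most $L_p$ and window space $\mathcal B'$, such that:

(a) every unit vector of $\mathcal S$ is within $O(\zeta)$ of $\mathcal B'$, and conversely;

(b) the plant has a trajectory within $O(\zeta)$ of $(u',y')$ at every sample, whose input is persistently exciting of order $L+n_x$.

*Proof.* We use the following fact twice. Suppose $Z$ has at most $T$ columns, full row rank and least singular value at least $c\sqrt T$. If every column of $XZ$ has norm at most $s$, then $\|X\|\le s/c$.

*Step 1: Coordinates on $\mathcal S$.* Put $k=L-1\ge\ell$ and
$$\tilde x(t)=\mathcal O_k^\dagger\big(y'_{[t:t+k-1]}-\mathcal T_ku'_{[t:t+k-1]}\big)=\bar x(t)+O(\nu),\qquad t\in[T+1].$$
This formula defines fixed matrices $J$ and $J_+$ with
$$Jz'_t={\rm col}(\tilde x(t),u'_{[t:t+k]}),\qquad J_+z'_t=\tilde x(t+1).$$
They satisfy $J\bar G=I$ and $J_+\bar G=[A\ \ B\ \ 0\cdots0]$.

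Let $\Pi$ be the orthogonal projector onto $\mathcal S$. The columns of $(I-\Pi)\bar G\bar Z_0$ are $O(\nu)$, so Lemma 1 gives $\Pi\bar G=\bar G+O(\nu)$. Therefore
$$G=\Pi\bar G\,(J\Pi\bar G)^{-1}=\bar G+O(\nu)$$
is well defined, with $JG=I$ and ${\rm im}\,G=\mathcal S$. The bounded matrix $GJ$ is the identity on $\mathcal S$, so
$$z'_t=G\,{\rm col}(\tilde x(t),u'_{[t:t+k]})+O(\zeta),\qquad t\in[T].\tag{13}$$

*Step 2: A causal state equation.* Write $J_+G=[A'\ \ B_0\cdots B_k]$. Applying $J_+$ to (13) gives
$$\tilde x(t+1)=A'\tilde x(t)+\sum_{j=0}^kB_ju'(t+j)+O(\zeta).$$
Here $A'=A+O(\nu)$, $B_0=B+O(\nu)$, and $B_j=O(\nu)$ for $j\ge1$.

To remove the future inputs, set $\Gamma_k=0$ and $\Gamma_{j-1}=B_j+A'\Gamma_j$ for $j=k,\dots,1$. Define
$$x(t)=\tilde x(t)-\sum_{j=0}^{k-1}\Gamma_ju'(t+j),\qquad B'=B_0+A'\Gamma_0 .$$
All $\Gamma_j$ are $O(\nu)$, so $x(t)=\bar x(t)+O(\nu)$. Substitution gives
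$$x(t+1)=A'x(t)+B'u'(t)+O(\zeta),\qquad t\in[T].\tag{14}$$

In the new coordinates, $G$ becomes a matrix $\tilde G=\bar G+O(\nu)$ with image $\mathcal S$. Since $JG=I$, it maps $(x,u_0,\dots,u_k)$ to a window whose inputs are exactly $u_0,\dots,u_k$. Write the outputs of that window as $C_ix+\sum_jD_{ij}u_j$, $0\le i\le k$. Then (13) gives
$$y'(t+i)=C_ix(t)+\sum_{j=0}^kD_{ij}u'(t+j)+O(\zeta).\tag{15}$$

*Step 3: Time invariance and causality of the output.* Let $1\le i\le k$ and $t\in[T-1]$. Equation (15) expresses $y'(t+i)$ twice, with indices $(t,i)$ and $(t+1,i-1)$. Subtract the two expressions and use (14). We find that a linear function of ${\rm col}(x(t),u'_{[t:t+L]})$, independent of $t$, is $O(\zeta)$ for all such $t$.

These vectors form the matrix $\bar Z+O(\nu\sqrt T)$, whose least singular value is at least $c\sqrt T$. So the coefficients of the linear function are $O(\zeta)$. That is, up to $O(\zeta)$,
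$$C_i=C_{i-1}A',\quad D_{i0}=C_{i-1}B',\quad D_{ij}=D_{i-1,j-1}\ \ (1\le j\le k),\quad D_{i-1,k}=0 .$$

Put $C'=C_0$ and $D'=D_{00}$. Iterating these relations gives, up to $O(\zeta)$,
$$C_i=C'A'^i,\qquad D_{ii}=D',\qquad D_{ij}=C'A'^{\,i-j-1}B'\ \ (j<i),\qquad D_{ij}=D_{i+k-j,k}=0\ \ (j>i).$$
Hence $\tilde G=G'+O(\zeta)$, where $G'$ is the window matrix of $(A',B',C',D')$. Both matrices are within $O(\nu)$ of the injective matrix $\bar G$, which proves (a). Controllability and injectivity of $\mathcal O_{L_p}$ are open conditions, so the new plant is minimal with lag at most $L_p$.

*Step 4: An exact trajectory.* Fix $F$ with $A+BF$ Schur stable, and a norm in which this matrix is a strict contraction. For small $\nu$, the matrix $A'+B'F$ contracts by a fixed factor in that norm.

Run the new plant from $x''(1)=x(1)$, with
$$u''(t)=u'(t)+F(x''(t)-x(t))\quad(t\le T),\qquad u''(t)=u'(t)\quad(t>T).$$
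By (14), the difference $e=x''-x$ obeys $e(t+1)=(A'+B'F)e(t)+O(\zeta)$. Thus $e(t)=O(\zeta)$ uniformly in $t\in[T]$, and $u''-u'=O(\zeta)$ at every sample.

By (13) and Step 3, the windows $G'{\rm col}(x''(t),u''_{[t:t+k]})$ equal $z'_t+O(\zeta)$. These windows cover the whole record. Finally, $\|\mathcal H_{L+n_x+1}(u''-\bar u^d)\|=O(\nu\sqrt T)$, which is below $\alpha\sqrt T$ for small $\nu$. Excitation is therefore preserved, and (b) follows. ∎

*Proof of Theorem 2.* (i) Let $y\in\mathcal Y$ be explained by noise $(\Xi,\xi_0)$, and put $z={\rm col}(\phi,y)$. By Lemma 2(a), the explaining plant has window space $\mathcal S_\Xi$. This space contains $z-\xi_0$ and every $z_j-\xi_j$, $j\in[T]$. It also contains the response from rest to $u_f$, a window of the form ${\rm col}(0,u_f,0,\tilde y)$.

With $y_0=y-\tilde y$ we get $z_0-\xi_0\in\mathcal S_\Xi$. Now (6) gives (9) for every $j$. Applying $E_r$ to (6) at $(z,\xi_0)$ shows that $y$ has the form (10) with $d=d_*$.

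(ii) By (5), $\theta<1$ for small $\epsilon$. We prove a stronger claim than the second inclusion in (11).

> *Claim.* If $y$ has certificate $(\Xi,\xi_0,y_0,d)$, then $y$ has an explanation whose noise differs from $(\Xi,\xi_0)$ by at most $\kappa\epsilon^2$ at each sample.

By (5), (6) and (9),
$${\rm dist}(z_j-\xi_j,\mathcal S_\Xi)\le2(1+\theta)\theta\omega(\phi_j)=O(\epsilon^2),\qquad0\le j\le T.\tag{16}$$
The record minus the certificate's noise is within $2\epsilon$ of the noise-free record at each sample. Apply Lemma 3 with $\mathcal S=\mathcal S_\Xi$, $\nu=2\epsilon$ and $\zeta=O(\epsilon^2)$. This gives a plant, with window space $\mathcal B'$, that explains the offline record after an $O(\epsilon^2)$ correction of each sample.

It remains to treat $z={\rm col}(\phi,y)$. Applying $E_r$ in (9) shows that $z_0=O(1)$. By (16) and Lemma 3(a), $z_0-\xi_0$ is within $O(\epsilon^2)$ of a window in $\mathcal B'$. Add to that window the new plant's response from rest to $u_f$. The result is a window $z'\in\mathcal B'$ with $z'=O(1)$ and
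$$z-\xi_0-z'={\rm col}(0,v)+O(\epsilon^2)\tag{17}$$
for some $v\in\mathbb R^{n_yL_f}$.

The matrix $\Psi=E_r(I-\Delta)^{-1}$ is $O(1)$ and vanishes on $\mathcal S_\Xi$. Hence $\Psi z'=O(\epsilon^2)$ by Lemma 3(a). By (6) and (10),
$$\Psi(z-\xi_0)=E_r(d-d_*)=O(\epsilon^2).$$
Since $\Delta\,{\rm col}(0,v)=0$, we also have $\Psi\,{\rm col}(0,v)=v$. Applying $\Psi$ to (17) gives $v=O(\epsilon^2)$. So the online noise $z-z'$ equals $\xi_0+O(\epsilon^2)$, which proves the claim.

(iii) Continue the true plant over the future horizon, with measured input $u_f$ and with each future noise sample equal to one of the realized samples. This gives $y^\circ\in\mathcal Y_o$. By the proof of (i), $y^\circ$ has a certificate in which every noise sample has margin $\gamma$.

Let $y\in\mathcal C$. Combine its certificate with that of $y^\circ$, using weights $1-\tau$ and $\tau$. The result certifies $(1-\tau)y+\tau y^\circ$. By convexity, $\mathbb D$ contains the ball of radius $\tau\gamma\epsilon=\kappa\epsilon^2$ around each of its noise samples. The claim therefore gives $(1-\tau)y+\tau y^\circ\in\mathcal Y$.

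The triangle inequality now yields
$$(1-\tau)\|S^{-1/2}(y-M\phi)\|\le\sqrt{\Lambda_\star}+\tau\sqrt{\Lambda_\star}.$$
Taking the supremum over $y\in\mathcal C$ gives the upper bound in (12). The lower bound follows from (i). ∎

**Remark 2.** Part (iii) is not restricted to the ellipsoid (2). Every prediction set that is guaranteed from the same information contains $\mathcal Y$, whatever its shape or center. It therefore contains a copy of $\mathcal C$ scaled by $1-\tau$.

**Remark 3.** Knowing $\delta$ gives $\Lambda_o$ no first-order advantage, even when ${\rm rank}\,\Phi=r$. By Weyl's inequality, the values of $\delta$ in two admissible explanations differ by at most the factor $\lambda=(1+\theta)/(1-\theta)$. Applying (3) to every explanation gives $\Lambda_\star\le\lambda^4\Lambda_o$, and (12) carries this bound over to $\Lambda_s$.

### C. Tractable Reformulation and Its Limit

**Proposition 1.** Let Assumption 1 hold and $\theta<1$. For every vector $a$,
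$$\max_{y\in\mathcal C(u_f)}a^\top y=a^\top M_r\phi+\theta\omega(\phi)\|E_r^\top a\|+\max_{\mathcal F}\,a^\top E_r(\xi_0-\Xi g(\phi)),\tag{18}$$
and this function is convex in $u_f$. If $\mathbb D$ is a product of balls, evaluating it is a second-order cone program (SOCP) of polynomial size.

Suppose in addition that the noise has positive margin. Consider min-max control over $\mathcal C(u_f)$ with polyhedral constraints, a convex quadratic input cost, and an output cost that is the maximum of a list of affine functions. This problem is a single SOCP of polynomial size.

*Proof.* Formula (18) follows from (10). It is convex in $u_f$ because $\phi$ and $g(\phi)$ are affine in $u_f$, $\omega$ is convex, and $\mathcal F$ does not depend on $u_f$. Each constraint in (9) bounds the norm of an affine function of the variables.

With positive margin, the certificate of $y^\circ$ has noise samples interior to $\mathbb D$. The bound on $d_*$ in Lemma 2 is then strict, so $\mathcal F$ is strictly feasible. Conic duality replaces the last term of (18) by an attained minimum, with $u_f$ entering its constraints affinely. Apply this to each output constraint and each piece of the cost. ∎

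Suppose that the hypotheses of Theorem 2(ii) hold for all allowed inputs. Then, by (11), the min-max value over $\mathcal C$ lies between the exact min-max values for the noise sets $\mathbb D$ and $\mathbb D+\kappa\epsilon^2\mathbb B$.

To compute the size, put $p=n_yL_f$ and note that
$$\sqrt{\Lambda_s}=\max_{\|a\|=1}\ \max_{y\in\mathcal C}\ a^\top S^{-1/2}(y-M\phi).$$

- For $p=1$, this takes two SOCPs.
- In general, use a $\nu$-net of the unit sphere, $0<\nu<1$, with at most $(1+2/\nu)^p$ points. Dividing the largest value by $1-\nu^2/2$ gives a safe estimate of $\sqrt{\Lambda_s}$ that is accurate to that factor.
- The $2p$ signed coordinate directions alone give a bounding box, and hence a safe size of at most $p\Lambda_s$.

The next theorem shows that the order of accuracy in (12) cannot be improved efficiently, even for $p=1$.

**Theorem 3.** Fix $\eta>0$ and an integer $l\ge1$. Consider rational instances with $n_x=L_p=0$, $n_y=L_f=1$, arbitrary $n_u$, $u_f=0$, and $\mathbb D$ a product of balls of equal radius. Require Assumptions 1 and 2, $\theta<1$, $S\succ0$ and margin $1/3$. Let $m$ be the bit length of the noise-free record.

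Unless P = NP, no polynomial-time algorithm returns a number $\tilde\Lambda$ with
$$|\tilde\Lambda/\Lambda_\star-1|\le2^{m^l}\epsilon^{1+\eta}$$
on all such instances with $\epsilon\le2^{-m^l}$.

*Proof.* Maximizing the squared Euclidean norm over a full-dimensional rational parallelotope centered at the origin is NP-hard [16]. After scaling, this means that it is NP-hard to compute the integer
$$R^2=\max_{\|s\|_\infty\le1}\|Ws\|^2$$
for an invertible integer matrix $W$.

Let $u_1^\top,\dots,u_{n_u}^\top$ be the rows of $W^{-1}$. Drive the zero plant with the input $0,u_1,0,u_2,\dots,u_{n_u},0$, which is persistently exciting of order 2. Take $\bar\xi_u=\bar\xi_y=\mu$, so that $\epsilon=\sqrt2\mu$. Let the only nonzero noise be an output error $\mu/2$ at time 1. Then the margin is at least $1/3$, $M=0$ and $S=\mu^2/4$.

Take $\mu$ small enough that $\theta<1$ and $\mu R<1$. The excitation requirement in Definition 1 then holds automatically. A plant $\bar y=h^\top\bar u$ explains the record if and only if
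$$\|W^{-1}h\|_\infty\le\mu(1+\|h\|).$$
We have $\|h\|\le R\|W^{-1}h\|_\infty$, with equality in some direction. So the largest possible $\|h\|$ is $\mu R/(1-\mu R)$. At $u_f=0$, the measured outputs of this plant fill the interval $|y|\le\mu(1+\|h\|)$. Therefore
$$\Lambda_\star=\frac4{(1-\mu R)^2},\qquad R=\frac{1-2/\sqrt{\Lambda_\star}}{\mu}.$$

A relative error $e\le1/2$ in $\Lambda_\star$ changes the last expression by at most $e/\mu$. The assumed algorithm thus determines $R$ to within $\sqrt2\cdot2^{m^l}\epsilon^\eta$. Since $m$ does not depend on $\mu$, a value of $\mu$ with polynomially many bits meets all the smallness conditions and makes this error less than $1/(8R)$. Squaring and rounding recovers $R^2$. ∎

**Remark 4.** On these instances, the constants in the proof of Theorem 2 are polynomial in $b$ and $1/\alpha$, and so at most exponential in a power of $m$. Thus, for a suitable $l$, the two SOCPs above achieve the accuracy in Theorem 3 with $\eta=0$.

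## IV. Feedback Policies

Theorems 1 and 2 concern pairs $(u_f,y_f)$, so they apply to whichever input a feedback policy realizes. This also yields a computable counterpart of [3, Theorem 2], whose size depends on the noise-free predictor.

Let $M_f$ and $P_f$ be the blocks of $M$ and $\Phi_r^\dagger$ that multiply $u_f$. For the policy
$$u_f=v_f+K\big(y_f-M\phi(v_f)\big),\tag{19}$$
the uncertainty set of [3] is $M\phi(v_f)+\sqrt\Lambda\,(I+M_fK)S^{1/2}\mathbb B$.

**Proposition 2.** Let Assumption 1 hold, with $\theta<1$, $S\succ0$ and both matrices $I\pm M_fK$ invertible. Put
$$E_K=(I-M_fK)^{-1}E,\qquad\theta_K=\frac{\rho\sqrt T\,\|P_fKE_K\|}{1-\theta},$$
and suppose that $\theta_K<1$. If
$$\sqrt\Lambda\ge\|S^{-1/2}(I+M_fK)^{-1}E_K\|\,\frac{\omega(\phi(v_f))}{1-\theta_K},$$
then this set contains every $y_f$ that satisfies (19) and $y_f\in\mathcal Y(u_f)$.

*Proof.* Put $\tilde y=y_f-M\phi(v_f)$. By (19) and (8),
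$$(I-M_fK)\tilde y=y_f-M\phi(u_f)=Ee,\qquad\|e\|\le\omega(\phi(u_f)).$$
Thus $\tilde y=E_Ke$ and $g(\phi(u_f))=g(\phi(v_f))+P_fKE_Ke$. By (4), $\|e\|\le\omega(\phi(v_f))+\theta_K\|e\|$. Solve for $\|e\|$ and apply $S^{-1/2}(I+M_fK)^{-1}$ to $\tilde y$. ∎

## V. Analytical Case Studies

Both examples are scalar and static, with $L_p=0$ and $L_f=1$.

*Norm bounds can lose an unbounded factor.* Take the zero plant, $\bar\xi_u=\bar\xi_y=\mu<1$, $T\ge3$ and
$$u^d=\bar u^d=(0,1,0,\dots,0),\qquad y^d=(\mu/2,0,\dots,0),\qquad u_f=1 .$$
Then $M=0$ and $S=\mu^2/4$. The consistent gains are those with $|h|\le\mu/(1-\mu)$. Hence $\mathcal Y$ is the interval $|y|\le2\mu/(1-\mu)$, and $\Lambda_\star=16/(1-\mu)^2$.

For each fixed $T$, Theorem 2(iii) gives $\Lambda_s\to16$ as $\mu\to0$. In contrast, (3) and (7) give $\Lambda_o\ge4T$ and $\Lambda_a\ge8T$, however small $\mu$ is. The loss comes from the factor $\sqrt T$ in the norm of the noise matrix, which also enters the bounds of [7].

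*The condition $\theta<1$ cannot be relaxed to $\theta\le1$.* Take $\mathbb D=[-\epsilon,\epsilon]\times\{0\}$, $u^d=(\epsilon,\epsilon)$ and $y^d=(1,2)$. Then $\theta=1$ and $S=1/2$. Every gain $h\ge1/\epsilon$ explains the record, with $\bar u^d=y^d/h$. Hence $\Lambda_\star=\infty$, and these data certify no finite size.

## VI. Conclusion

With known order and noise bounds and $\theta<1$, the uncertainty set of min-max robust DDPC can be sized safely from measured data. For small noise, bounded signals and one extra order of excitation, a convex set captures the data-consistent outputs up to a second-order enlargement of the noise bounds. With a fixed noise margin, it gives the least safe size up to a factor $1+O(\epsilon)$, and any higher power of $\epsilon$ is NP-hard to reach.

The tightness constants $\kappa$ and $\epsilon_0$ depend on the plant and are not evaluated from data here, although safety does not rely on them. Recursive feasibility and stability are not addressed.
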